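\documentclass[english,reqno]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{algo}{Algorithm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\opL}{\mathcal{L}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wn}[1]{\|#1\|_{-1/2}}

\title{Global convergence of online learning in nonlinear optical tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We analyze stochastic gradient descent (SGD) for recovering the scattering coefficient of the radiative transfer equation. For the linearized and discretized problem, Chen, Li and Liu proved that the mean error decays exponentially and that the covariance is of the order of the learning rate. We obtain exponential decay, down to a fluctuation of that order, for the nonlinear problem in function space and from every initial guess. The only change to the algorithm is a projection onto the a priori bounds of the coefficient. The sources are finitely many collimated beams, whose aperture depends only on the domain and on these bounds. No smallness of the scattering and no nonlinearity condition is assumed. We also bound the distance to the true medium, for every bounded measurable medium, with optimal rates in $H^s$, $0<s\le1/2$. The main step shows that the photon density is a small multiplier of $H^{-1/2}$, however rough the medium is.
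\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Optical tomography images the interior of a body from the light that has travelled through it. It is used in medicine, with near infrared light, and in remote sensing of the atmosphere. One illuminates the boundary in many ways, records the light that comes out, and looks for a medium that explains the records.

The standard model is the radiative transfer equation (RTE). In a purely scattering medium it is
\begin{equation}\label{eqn:RTE}
v\cdot\nabla_xf=\sigma(x)\opL f\,,\qquad \opL f=\av f-f\,,\qquad f|_{\Gamma_-}=\phi\,.
\end{equation}
Here $x$ lies in a bounded open convex set $\Omega\subset\RR^d$, $d=2,3$, and $v$ in the unit sphere $\Sp$. The bracket $\av\cdot$ is the average over $\Sp$ for the normalized measure $\mathrm{d}v$, and $\Gamma_\pm=\{(x,v):x\in\partial\Omega,\ \pm n_x\cdot v>0\}$, with $n_x$ the outer normal. The task is to find $\sigma$ from pairs $(\phi,f|_{\Gamma_+})$.

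The analytical theory rests on separating unscattered from scattered light. In this way Choulli and Stefanov~\cite{CS} proved uniqueness from the full albedo operator, and Bal and Jollivet~\cite{BJ} proved stability. Discontinuous sources can also be used to isolate line integrals of the attenuation~\cite{AKP}, and Li and Sun~\cite{LS} applied velocity averaging to the recovery of the scattering. See~\cite{Bal} for a survey. These results say that the data determine the medium. They do not say that a descent method finds it.

In computations one usually minimizes a nonconvex least squares functional. For angularly averaged data, Egger and Schlottbom~\cite{ES} obtained local convexity and convergence of a Gauss--Newton method, under a source condition with a smallness requirement. The convexification method of Klibanov, Li, Nguyen and Yang~\cite{KLNY} converges globally, but for a different functional and a truncated model. Global convergence is also known for several nonlinear models of X-ray tomography~\cite{FK,CW,Lou}, in which there is no scattering.

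Chen, Li and Liu~\cite{CLL} proposed to minimize the functional online by stochastic gradient descent (SGD), with one experiment per step. They ran the method on the nonlinear problem and proved convergence for its linearization on a grid. SGD has since been developed as a regularization method, for linear problems~\cite{JL} and for nonlinear ones~\cite{JZZ,QJin}. The nonlinear theory of these papers assumes a tangential cone condition, and a range invariance condition for rates. We know of no verification of these conditions for~\eqref{eqn:RTE}, and of no proof that the nonlinear algorithm of~\cite{CLL} recovers the medium.

We give such a proof, with no restriction on the initial guess. Fix any $M>0$ and project the iterates onto $0\le\sigma\le M$. Use a finite family of beams that covers all lines through $\Omega$, with aperture at most $\varepsilon_0(\Omega,M)$. Let $\alpha$ be the regularization parameter, $\eta$ the learning rate and $\delta$ the noise level. The results are as follows.
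\begin{itemize}
\item[1.] The derivatives of the forward map at any two admissible media form a uniformly acute angle (Theorem~\ref{thm:angle}). With exact data, the true medium is therefore the only stationary point of the mismatch.
\item[2.] Let the true medium lie in $H^{1/2}$, with any norm. For small $\alpha$ and $\delta\le c\alpha$, the regularized functional has one stationary point $\sigma^\ast$, and
\[
\EE\|\sigma_n-\sigma^\ast\|^2\le(1-\tfrac32\eta\alpha)^n\|\sigma_0-\sigma^\ast\|^2+O(\alpha\eta)\,.
\]
The trace of the covariance is $O(\eta)$ uniformly in $n$ (Theorems~\ref{thm:mean} and~\ref{thm:cov}). This is the nonlinear, global and grid independent form of the result of~\cite{CLL}.
\item[3.] Every bounded measurable medium is recovered as $\delta\to0$. For media in $H^s$, $0<s\le1/2$, the error has the optimal order $\delta^{2s/(2s+1)}$ (Theorem~\ref{thm:truth}).
\end{itemize}
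Some condition on the sources is needed, since $\phi\equiv1$ gives $f\equiv1$ for every $\sigma$. The beams do not have to be refined with the grid or with the desired accuracy. On the other hand, our $\varepsilon_0$ is exponentially small in the optical thickness, so the results are of little quantitative use in the diffusive regime. As in~\cite{CLL}, the outgoing light is resolved in angle. We assume that the transport equations are solved exactly.

Section~2 recalls SGD and the theorem of~\cite{CLL}. Section~3 sets up the inverse problem and proves the estimates for the RTE. Section~4 contains the error analysis.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Projected stochastic gradient descent method}

Let $\calK$ be a closed convex subset of a Hilbert space, $P$ the projection onto it, and $\calJ=\frac1N\sum_{k=1}^N\calJ_k$. Starting from a given $\sigma_0\in\calK$, the method is
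\begin{equation}\label{eqn:SGD}
\sigma_{n+1}=P\big(\sigma_n-\eta_n\nabla\calJ_{\gamma_n}(\sigma_n)\big)\,,
\end{equation}
with $\gamma_n$ independent and uniform on $\{1,\dots,N\}$. We call $\sigma^\ast\in\calK$ \emph{stationary} if $(\nabla\calJ(\sigma^\ast),\sigma-\sigma^\ast)\ge0$ for all $\sigma\in\calK$. Equivalently, $\sigma^\ast=P(\sigma^\ast-\eta\nabla\calJ(\sigma^\ast))$ for all $\eta>0$. Local minimizers are stationary. The result we extend is the following.

\begin{known}[Chen, Li and Liu {\cite[Theorems 2 and 3]{CLL}}]
Let $\calK=\RR^m$, $\alpha>0$ and $\calJ_k=\frac12|\mathsf A_k\sigma-b_k|^2+\frac\alpha2|\sigma|^2$. Let $\sigma^\ast$ be the minimizer and $e_n=\sigma_n-\sigma^\ast$. For a small constant learning rate $\eta$ there is $\lambda<1$ such that $|\EE e_n|\le\lambda^n|e_0|$, and $\Cov[e_n,e_n]\lesssim\eta$ for all $n$.
\end{known}

Its proof uses that the gradients are affine. We start instead from the usual mean square inequalities~\cite{MB,NSW}. Fix $\sigma,\tau\in\calK$, and put $h=\sigma-\tau$, $\sigma^+=P(\sigma-\eta\nabla\calJ_\gamma(\sigma))$ and $\tau^+=P(\tau-\eta\nabla\calJ(\tau))$. Since $P$ is nonexpansive,
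\begin{align}
\EE\|\sigma^+-\tau\|^2&\le\|h\|^2-2\eta(\nabla\calJ(\sigma),h)+\eta^2\EE\|\nabla\calJ_\gamma(\sigma)\|^2\,,\label{eqn:step1}\\
\EE\|\sigma^+-\tau^+\|^2&\le\|h\|^2-2\eta\underbrace{(\nabla\calJ(\sigma)-\nabla\calJ(\tau),h)}_{\text{decay}}+\eta^2\underbrace{\EE\|\nabla\calJ_\gamma(\sigma)-\nabla\calJ(\tau)\|^2}_{\text{fluctuation}}\,.\label{eqn:step2}
\end{align}
For a nonconvex $\calJ$ the decay term has no sign in general. Our work is to obtain one from the RTE.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inverting for the scattering coefficient of RTE}

We begin with notation. Let $L=\operatorname{diam}\Omega$, $\Omega'=\{x:\operatorname{dist}(x,\Omega)<1\}$ and
\[
\calK_M=\{\sigma\in L^2(\Omega):0\le\sigma\le M\}\,.
\]
Fix $\chi_0\in C_c^\infty(\Omega';[0,1])$ with $\chi_0=1$ on $\Omega$. Positive constants $C,c,c_0,c_1$ depend only on $\Omega$ and $M$, and $C,c$ may change from line to line. Coefficients and interior sources are extended by zero outside $\Omega$. We write $\|\cdot\|$ for the $L^2$ norm on $\Omega$ or $\Omega\times\Sp$, and $\|\cdot\|_s$ for the norm of $H^s(\RR^d)$. The space $H^s(\Omega)$ consists of restrictions, with no boundary condition. For vector valued functions $|\cdot|$ is the Euclidean norm. Finally, $\Delta_yu(x)=u(x+y)-u(x)$.

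We identify $\Gamma_\pm$ with the set of oriented lines $\ell$ that meet $\Omega$. A function of lines is also regarded as a function on $\RR^d\times\Sp$ that is constant along each line. The measure $\mathrm{d}\xi=|n_x\cdot v|\rd S\rd v$ equals $\mathrm{d}z\rd v$, with $z\in v^\perp$. Outgoing light is measured in the norm
\[
\|u\|_+^2=\int_{\Gamma_+}|u|^2\omega\rd\xi\,,\qquad\text{where}\quad0\le\omega\le1\,,\quad\omega(\ell)+\omega(-\ell)\ge1\,,
\]
and $-\ell$ is the reversed line. One may always take $\omega=1$. On the unit square one may take $\omega=n_x\cdot v$, which gives exactly the mismatch used in~\cite{CLL}. Indeed, $\omega(\ell)+\omega(-\ell)$ is then $|v_1|+|v_2|$ for a line joining adjacent sides, and at least $\sqrt2$ for a line joining opposite sides.

For $q(x,v)$ supported in $\Omega$, define
\[
D_tq(x,v)=\int_0^tq(x-sv,v)\rd s\,,\qquad D=D_\infty\,,\qquad Xq(x,v)=\int_\RR q(x-sv,v)\rd s\,.
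\]
Thus $Xq=Dq|_{\Gamma_+}$ is the X-ray transform. For $\sigma\in\calK_M$, the problem $v\cdot\nabla u=\sigma\opL u+q$, $u|_{\Gamma_-}=\phi$, is equivalent to
\begin{equation}\label{eqn:integral}
u=\phi e^{-D\sigma}+T_\sigma(q+\sigma\av u)\,,\qquad T_\sigma q=\int_0^\infty e^{-D_t\sigma}q(x-tv,v)\rd t\,,
\end{equation}
and this formula extends $u$ to $\RR^d\times\Sp$. We recall why it is solvable. The operator $\mathcal G=\av{T_\sigma\,\cdot}$ is bounded on $L^2(\Omega)$ and has a symmetric nonnegative kernel. Moreover $\av{T_\sigma\sigma}=\av{1-e^{-D\sigma}}\le1-e^{-ML}$. So $\mathcal G\sigma$ on $L^\infty$, and by Schur's test $\sqrt\sigma\,\mathcal G\sqrt\sigma$ on $L^2$, have operator norm at most $1-e^{-ML}$. The Neumann series for $\av u$ therefore converges in both spaces. We write $S_\sigma q$ for the solution with $\phi=0$. The operator $S_\sigma$ preserves positivity and has norm at most $C$ on $L^2(\Omega\times\Sp)$ and on $L^\infty$.

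\subsection{Nonlinear version}
The sources $\phi_1,\dots,\phi_N$ are indicator functions of measurable sets of oriented lines. We call them \emph{beams of aperture $\varepsilon\in(0,1]$} if:
\begin{itemize}
\item[(B1)] the sets are disjoint and cover almost every line that meets $\Omega$;
\item[(B2)] for every $k$ and $v$, the set $\{x:\phi_k(x,v)=1\}$ is convex;
\item[(B3)] $\av{\phi_k}\le\varepsilon$ on $\Omega'$ for every $k$.
\end{itemize}
We put $\beta=N\varepsilon$, so that $\beta\ge1$.

The simplest example consists of broad parallel beams $\phi_k=1_{I_k}(v)$, where the $I_k$ partition $\Sp$ into sets of equal measure. Here $\varepsilon=1/N$ and $\beta=1$. On a square or cube we may also cut the sides into convex patches, and use the lines that enter through one patch with direction in one $I_k$. These pencil beams are the cell versions of the point sources used in the experiments of~\cite{CLL}.

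Let $f_k$ solve~\eqref{eqn:RTE} with source $\phi_k$. From now on $\phi=(\phi_k)_k$ and $f=(f_k)_k$ are $\RR^N$ valued. The forward map is $F(\sigma)=f|_{\Gamma_+}$, with values in $Y=L^2(\Gamma_+,\omega\rd\xi;\RR^N)$. Given data $\psi\in Y$ and $\alpha\in[0,1]$, set $\calR(\sigma)=F(\sigma)-\psi$ and
\begin{equation}\label{eqn:cost}
\calJ_k=\frac N2\|\calR_k(\sigma)\|_+^2+\frac\alpha2\|\sigma\|^2\,,\qquad\calJ=\frac1N\sum_k\calJ_k=\frac12\|\calR(\sigma)\|_+^2+\frac\alpha2\|\sigma\|^2\,.
\end{equation}
This is the cost function of~\cite{CLL} for the sources $\sqrt N\phi_k$. We minimize it over a closed convex set $\calK\subset\calK_M$.

Subtracting equations gives $f_\sigma-f_\tau=S_\sigma((\sigma-\tau)\opL f_\tau)$ and $S_\sigma-S_\tau=S_\sigma(\sigma-\tau)\opL S_\tau$. Hence $f$ and its trace are smooth, with values in $L^\infty$, along every segment in $\calK_M$. Their derivatives in the direction $h$ are
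\begin{equation}\label{eqn:derivatives}
\dot f=S_\sigma(h\opL f)\,,\qquad F'(\sigma)h=\dot f|_{\Gamma_+}\,,\qquad F''(\sigma)[h,h]=2S_\sigma(h\opL\dot f)|_{\Gamma_+}\,.
\end{equation}
The first two formulas make sense for all $h\in L^2(\Omega)$. If $g$ solves the dual problem
\begin{equation}\label{eqn:dual}
-v\cdot\nabla g=\sigma\opL g\,,\qquad g|_{\Gamma_+}=\omega w\,,
\end{equation}
then integration by parts gives $(S_\sigma q,w)_+=\int_\Omega\av{q\cdot g}\rd x$. This computes the gradient $\nabla\calJ_k=NF_k'(\sigma)^*\calR_k(\sigma)+\alpha\sigma$.

\begin{algo}[{\cite[Algorithm 1]{CLL}} with a projection]
Choose any $\sigma_0\in\calK$. For $n=0,1,\dots$:
\begin{itemize}
\item[I.] draw $k=\gamma_n$ and solve~\eqref{eqn:RTE} for $f_k$ in the medium $\sigma_n$;
\item[II.] solve~\eqref{eqn:dual} for $g$ in the same medium, with $w=\calR_k(\sigma_n)$;
\item[III.] set $\sigma_{n+1}=P\big(\sigma_n-\eta_n(N\av{g\opL f_k}+\alpha\sigma_n)\big)$.
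\end{itemize}
For $\calK=\calK_M$, the projection truncates the values at $0$ and $M$.
\end{algo}

\subsection{Linearized operator}
We show that $F'(\sigma)$ is close to a weighted X-ray transform, uniformly on $\calK_M$. The X-ray transform controls only $\wn h$, so the error must be small in this weak norm. We cannot use any smoothness of $\sigma$, since the iterates are only known to be bounded.

It is convenient to write $[q]=\|Dq\|+\|Xq\|_{L^2(\mathrm{d}\xi)}$. We will use twice that the set $\{v:|v\cdot e|\le s\}$ has measure at most $Cs$ for every unit vector $e$. Consequently
\begin{equation}\label{eqn:sphere}
\av{(\mu^2+|v\cdot\zeta|^2)^{-1}}\le\frac C{\mu|\zeta|}\,,\qquad\mu>0\,,\quad\zeta\ne0\,.
\end{equation}

\begin{lemma}\label{lem:transport}
Let $\sigma\in\calK_M$, $q\in L^2(\Omega\times\Sp)$, $b\in L^\infty(\Omega\times\Sp)$ and $h\in L^2(\Omega)$. Then:
\begin{itemize}
\item[1.] $[q]\le C\|q\|$ and $\|S_\sigma q\|+\|S_\sigma q\|_+\le C[q]$;
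\item[2.] $c\wn h\le\|Xh\|_+\le[h]\le C\wn h$;
\item[3.] $[hDb]\le C\|b\|_{L^\infty}[h]$.
\end{itemize}
The same constants work for vector valued $q$, $h$ and $b$ in items 1, 2 and 3 respectively.
\end{lemma}

\begin{proof}
1. The first bound is the Cauchy--Schwarz inequality along lines. For the second, $u=S_\sigma q$ satisfies $u=Dq+S_\sigma(\sigma\opL Dq)$ and $u|_{\Gamma_+}=Xq+X(\sigma\opL u)$.

2. The Fourier slice theorem~\cite{Natterer} gives $\int|Xh|^2\rd\xi=c_d\int|\hat h|^2|\zeta|^{-1}\rd\zeta$. The right side is at least $c\wn h^2$. It is also at most $C\wn h^2$, because $|\hat h(\zeta)|\le C\wn h$ for $|\zeta|\le1$, as one sees by testing $h$ with $\chi_0e^{-ix\cdot\zeta}$. Since $Xh(-\ell)=Xh(\ell)$, we have $\|Xh\|_+^2\ge\frac12\int|Xh|^2\rd\xi$. In $\Omega$ we have $Dh=D_Lh$. The Fourier symbol of $D_L$ is bounded by $\min(L,2/|v\cdot\zeta|)$, and by~\eqref{eqn:sphere} its square has average at most $C/(1+|\zeta|)$. Hence $\|Dh\|\le C\wn h$.

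3. The product rule along lines gives
\[
D(hDb)=Db\,Dh-D(bDh)\,,\qquad X(hDb)=Xb\,Xh-X(bDh)\,.
\]
Now apply item 1 to $bDh$.
\end{proof}

Lemma~\ref{lem:transport} does not cover the term $h\av f$ in~\eqref{eqn:derivatives}. For this term the density $\av f$ must be a multiplier of $H^{-1/2}$. Velocity averaging alone gives $\av f$ half a derivative, and we need more. The extra regularity comes from the fact that $\sigma$ does not depend on $v$.

\begin{lemma}\label{lem:lines}
Let $a\in L^\infty(\Omega)$ and $0<t\le L+2$. For every ball $B$ of radius $r\le1$ and every $|y|\le r$,
\[
r^{-d}\int_B\av{|\Delta_yD_ta|^2}\rd x\le C\|a\|_{L^\infty}^2(|y|/r)^{3/4}\,.
\]
\end{lemma}

\begin{proof}
We may assume $\|a\|_{L^\infty}=1$ and $y\neq0$. Put $b=\Delta_ya$ and $\lambda=|y|/r$, so that $|y|\le\lambda\le1$. Choose $\theta\in C_c^\infty(\RR^d)$ with $\theta\ge r^{-d}1_B$, $\|\theta\|_{L^1}\le C$ and $\|\nabla\theta\|_{L^1}\le C/r$. The left side is at most
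\[
I=2\int_{\RR^d}\int_\Sp\iint_{0<s<s'<t}\theta(x)\,b(x-sv)\,b(x-s'v)\rd s\rd s'\rd v\rd x\,.
\]
The substitution $z=x-sv$, $w=(s'-s)v$ gives
\begin{gather*}
I=\frac2{|\Sp|}\iint b(z)\,b(z-w)\,k(z,w)\rd w\rd z\,,\\
k(z,w)=|w|^{1-d}\int_0^{(t-|w|)_+}\theta\Big(z+s\frac w{|w|}\Big)\rd s\,,
\end{gather*}
where $|\Sp|$ is the surface area. Write $b(z-w)=a(z-w+y)-a(z-w)$ and translate $w$ in the first term. This moves the difference onto $k$:
\[
I\le C\int\|k(\cdot,w+y)-k(\cdot,w)\|_{L^1}\rd w\,.
\]
The kernel vanishes for $|w|\ge t$ and is locally Lipschitz for $w\ne0$. Direct differentiation gives
\[
\|k(\cdot,w)\|_{L^1}\le C|w|^{1-d}\,,\qquad\|\nabla_wk(\cdot,w)\|_{L^1}\le Cr^{-1}|w|^{-d}\,.
\]
We use the first bound for $|w|\le2\lambda$ and the second elsewhere, and find
\[
I\le C\lambda+C\frac{|y|}r\int_{\lambda<|w|<L+2}|w|^{-d}\rd w\le C\lambda\log\frac2\lambda\le C\lambda^{3/4}\,.\qedhere
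\]
\end{proof}

The next lemma is a multiplier criterion of Fefferman--Phong type~\cite{Fefferman,MS}. We prove it because we need a vector version whose constant is independent of $N$, and in which differences are tested one direction at a time.

\begin{lemma}\label{lem:multiplier}
Let $m:\RR^d\to\RR^N$ satisfy $|m|\le A$. Suppose that for every unit vector $\nu\in\RR^N$, every ball $B$ of radius $r\le1$ and every $|y|\le r$,
\begin{equation}\label{eqn:morrey}
r^{-d}\int_B|\nu\cdot\Delta_ym|^2\rd x\le A^2(|y|/r)^{4/3}\,.
\end{equation}
Then $\wn{hm}\le CA\wn h$ for all scalar $h\in L^2(\RR^d)$.
\end{lemma}

\begin{proof}
By duality it suffices to prove $\|m\cdot u\|_{1/2}\le CA\|u\|_{1/2}$ for $\RR^N$ valued $u$. The square of the $H^{1/2}$ norm of $u$ is equivalent to
\[
\|u\|_{L^2}^2+\int_{|y|\le1}\|\Delta_yu\|_{L^2}^2|y|^{-d-1}\rd y\,.
\]
Since $\Delta_y(m\cdot u)=m(\cdot+y)\cdot\Delta_yu+u\cdot\Delta_ym$, only the term $u\cdot\Delta_ym$ needs an estimate.

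Write $u=\sum_{j\ge0}u_j$, where $\hat u_0$ is the restriction of $\hat u$ to $|\zeta|\le1$ and $\hat u_j$ is its restriction to $2^{j-1}<|\zeta|\le2^j$. There is a Schwartz function $\varphi$ such that $u_j=\varphi_j*u_j$, with $\varphi_j=2^{jd}\varphi(2^j\cdot)$. By the Cauchy--Schwarz inequality,
\[
|u_j(x)\cdot\Delta_ym(x)|^2\le C\int|\varphi_j(x-z)|\,|u_j(z)\cdot\Delta_ym(x)|^2\rd z\,.
\]
Integrate in $x$ for fixed $z$. If $2^j|y|\le1$, cover $\RR^d$ by a lattice of balls of radius $2^{-j}$, and use the decay of $\varphi$ and~\eqref{eqn:morrey} with $\nu$ parallel to $u_j(z)$. Otherwise use $|m|\le A$. In both cases
\[
\|u_j\cdot\Delta_ym\|_{L^2}\le CA\|u_j\|_{L^2}\min\big(1,(2^j|y|)^{2/3}\big)\,.
\]
Let $\pi(t)=\min(t^{-1/2},t^{1/6})$. Then $\sum_j\pi(2^jt)\le C$ for all $t>0$, and so
\[
\frac{\|u\cdot\Delta_ym\|_{L^2}^2}{|y|}\le CA^2\Big(\sum_j2^{j/2}\|u_j\|_{L^2}\,\pi(2^j|y|)\Big)^2\le CA^2\sum_j2^j\|u_j\|_{L^2}^2\,\pi(2^j|y|)\,.
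\]
Integrate against $|y|^{-d}\rd y$. Since $\int_0^\infty\pi(t)\rd t/t<\infty$, the result is at most $CA^2\|u\|_{1/2}^2$.
\end{proof}

As in~\cite{CS}, we split the solution into its unscattered and scattered parts:
\[
f=f^0+f^1\,,\qquad f^0=\phi e^{-D\sigma}\,,\qquad f^1=T_\sigma(\sigma\rho)\,,\qquad\rho=\av f\,.
\]

\begin{lemma}\label{lem:density}
For beams of aperture $\varepsilon$ and every $\sigma\in\calK_M$,
\begin{equation}\label{eqn:pointwise}
|f|\le C\,,\qquad|\rho|+|f^1|\le C\sqrt\varepsilon\,,\qquad\av{f_k^2}\le C\varepsilon\qquad\text{on }\Omega'\,.
\end{equation}
Moreover $\wn{h\rho}\le C\varepsilon^{1/4}\wn h$ for all $h\in L^2(\Omega)$.
\end{lemma}

\begin{proof}
Fix a unit vector $\nu\in\RR^N$. Then $f_\nu=\nu\cdot f$ solves~\eqref{eqn:RTE} with source $\phi_\nu=\nu\cdot\phi$. Define $\rho_\nu$ and $f^1_\nu$ in the same way.

\emph{Step 1: size.} By (B1), $\phi_\nu^2=\sum_k\nu_k^2\phi_k\le1$. By (B3), $\av{\phi_\nu^2}\le\varepsilon$ on $\Omega'$. The Neumann series for~\eqref{eqn:integral} gives $|\rho_\nu|\le e^{ML}\sqrt\varepsilon$ on $\Omega'$. Since $T_\sigma\sigma\le1$, the same bound holds for $f_\nu^1$ everywhere. This proves~\eqref{eqn:pointwise}, as $\nu$ is arbitrary. With the equation, it also shows that $u=\chi_0f_\nu$ satisfies
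\begin{equation}\label{eqn:size}
|u|\le C\,,\qquad\av{u^2}+\av{|v\cdot\nabla u|^2}\le C\varepsilon\qquad\text{on }\RR^d\,.
\end{equation}

\emph{Step 2: translations.} We claim that for balls $B$ of radius $r\le1$ and for $|y|\le r$,
\begin{equation}\label{eqn:translate}
r^{-d}\int_B\av{|\Delta_yu|^2}\rd x\le C(|y|/r)^{3/4}\,.
\end{equation}
We have $|\Delta_yu|\le C|y|+\chi_0|\Delta_yf_\nu|$. Put $a=\sigma\rho_\nu$ and $L_1=L+2$. Within distance $2$ of $\Omega$,
\[
f_\nu=\phi_\nu e^{-D_{L_1}\sigma}+\int_0^{L_1}e^{-D_t\sigma}a(x-tv)\rd t\,.
\]
Apply $\Delta_y$ at $x\in\Omega'$. In the term that contains $\Delta_ya(x-tv)=\partial_t\Delta_yD_ta$, integrate by parts in $t$. We obtain
\[
|\Delta_yf_\nu|\le|\Delta_y\phi_\nu|+|\Delta_yD_{L_1}\sigma|+|\Delta_yD_{L_1}a|+C\int_0^{L_1}\big(|\Delta_yD_t\sigma|+|\Delta_yD_ta|\big)\rd t\,.
\]
Lemma~\ref{lem:lines} handles all terms but the first. At each $(x,v)$ at most two of the numbers $\Delta_y\phi_k\in\{0,\pm1\}$ are nonzero, so $|\Delta_y\phi_\nu|^2\le2\sum_k\nu_k^2|\Delta_y\phi_k|$. By (B2), on each line parallel to $y$ the function $\Delta_y\phi_k(\cdot,v)$ vanishes outside a set of length $2|y|$. Hence $r^{-d}\int_B|\Delta_y\phi_k|\rd x\le C|y|/r$, and~\eqref{eqn:translate} follows.

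\emph{Step 3: averaging.} We use the argument of Golse, Lions, Perthame and Sentis~\cite{GLPS} at the scale $r$. Let $x_0$ be the center of $B$. Fix a smooth cutoff $\chi$ that equals $1$ for $|x|\le2$ and $0$ for $|x|\ge3$, and put $U(x,v)=\chi(x)u(x_0+rx,v)$. Cover the ball of radius $3r$ about $x_0$ by boundedly many balls of radius $r$. Then~\eqref{eqn:size} and~\eqref{eqn:translate} give, in $L^2(\RR^d\times\Sp)$,
\[
\|v\cdot\nabla U\|_{L^2}^2\le C\varepsilon\,,\qquad\|\Delta_yU\|_{L^2}^2\le C\min(1,|y|^{3/4})\,.
\]
Let $\hat U$ be the Fourier transform in $x$, and put $P_0^2=\av{|\hat U|^2}$ and $P_1^2=\av{|v\cdot\zeta|^2|\hat U|^2}$. Since $2/3<3/4$,
\[
\int P_1^2\rd\zeta\le C\varepsilon\,,\qquad\int|\zeta|^{2/3}P_0^2\rd\zeta=C\int\|\Delta_yU\|_{L^2}^2|y|^{-d-2/3}\rd y\le C\,.
\]
By the Cauchy--Schwarz inequality and~\eqref{eqn:sphere}, $|\av{\hat U}|^2\le C(\mu^2P_0^2+P_1^2)/(\mu|\zeta|)$ for every $\mu>0$. Optimizing in $\mu$ gives $|\av{\hat U}|^2\le CP_0P_1/|\zeta|$. Therefore
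\[
\int|\zeta|^{4/3}|\av{\hat U}|^2\rd\zeta\le C\int|\zeta|^{1/3}P_0P_1\rd\zeta\le C\sqrt\varepsilon\,,
\]
and $\|\Delta_y\av U\|_{L^2}^2\le C\sqrt\varepsilon\,|y|^{4/3}$. Restrict this to $|x|\le1$ and $|y|\le1$, and undo the scaling. We get~\eqref{eqn:morrey} for $m=\chi_0\rho$ with $A=C\varepsilon^{1/4}$. Also $|m|\le A$ by~\eqref{eqn:pointwise}, so Lemma~\ref{lem:multiplier} applies.
\end{proof}

We can now compare the derivatives at two arbitrary media.

\begin{theorem}\label{thm:angle}
There are $\varepsilon_0,c_0>0$, depending only on $\Omega$ and $M$, such that the following holds for beams of aperture $\varepsilon\le\varepsilon_0$. For all $\sigma,\tau\in\calK_M$ and $h\in L^2(\Omega)$,
\begin{equation}\label{eqn:angle}
(F'(\sigma)h,F'(\tau)h)_+\ge c_0\wn h^2\,,\qquad\|F'(\sigma)h\|_++\|\dot f\|\le C\wn h\,.
\end{equation}
In particular, for $h=\sigma-\tau$,
\begin{gather}
(F'(\sigma)h,F(\sigma)-F(\tau))_+\ge c_0\wn h^2\,,\label{eqn:secant}\\
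\sqrt{c_0}\,\wn h\le\|F(\sigma)-F(\tau)\|_+\le C\wn h\,.\label{eqn:lip}
\end{gather}
\end{theorem}

\begin{proof}
Since $v\cdot\nabla f^0=-\sigma f^0$, we have $(v\cdot\nabla-\sigma\opL)(f^0Dh)=hf^0-\sigma\av{f^0Dh}$. Adding the equation for $\dot f$ gives
\[
\dot f+f^0Dh=S_\sigma q\,,\qquad q=h\rho-hf^1-\sigma\av{f^0Dh}\,.
\]
We bound the three terms of $q$. By Lemmas~\ref{lem:transport} and~\ref{lem:density}, $[h\rho]\le C\varepsilon^{1/4}\wn h$. Next, $f^1=Db$ with $b=\sigma(\rho-f^1)$ and $|b|\le C\sqrt\varepsilon$, so $[hf^1]\le C\sqrt\varepsilon\wn h$. Finally, in $\Omega$,
\[
|\av{f^0Dh}|^2\le\sum_k\av{\phi_k}\av{\phi_k|Dh|^2}\le\varepsilon\av{|Dh|^2}\,,
\]
so $[\sigma\av{f^0Dh}]\le C\sqrt\varepsilon\wn h$. Lemma~\ref{lem:transport} now yields
\[
\|\dot f+f^0Dh\|+\|F'(\sigma)h+\phi e^{-X\sigma}Xh\|_+\le C\varepsilon^{1/4}\wn h\,.
\]
By (B1), $|\phi|=1$ on almost every line through $\Omega$. The upper bounds in~\eqref{eqn:angle} follow, and so does
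\begin{align*}
(F'(\sigma)h,F'(\tau)h)_+&\ge\int e^{-X\sigma-X\tau}|Xh|^2\omega\rd\xi-C\varepsilon^{1/4}\wn h^2\\
&\ge(ce^{-2ML}-C\varepsilon^{1/4})\wn h^2\,.
\end{align*}
This proves~\eqref{eqn:angle} for small $\varepsilon_0$. For~\eqref{eqn:secant} and~\eqref{eqn:lip}, write $F(\sigma)-F(\tau)=\int_0^1F'(\tau+th)h\rd t$.
\end{proof}

\begin{remark}
If $\alpha=0$ and $\psi=F(\tau)$ with $\tau\in\calK$, then~\eqref{eqn:secant} shows that $\tau$ is the only stationary point of $\calJ$. Together, \eqref{eqn:secant} and~\eqref{eqn:lip} give the weak tangential cone condition (see~\cite{Kindermann}) on all of $\calK_M$. A lower bound like~\eqref{eqn:secant} is also central in~\cite{FK}, where it is proved for Gaussian measurement vectors in place of line integrals, and without scattering.
\end{remark}

\subsection{Discretization}\label{sec:discrete}
Let $\kappa\in[0,1]$ be any number such that
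\begin{equation}\label{eqn:kappa}
\wn{\sigma-\tau}^2\ge\kappa\|\sigma-\tau\|^2\qquad\text{for all }\sigma,\tau\in\calK\,.
\end{equation}
For $\calK=\calK_M$ we take $\kappa=0$. Now let $\Omega$ be the unit square or cube, and let $\calK$ consist of the functions in $\calK_M$ that are constant on the cells of a uniform grid of size $\Delta x$. Then $P$ averages over cells and truncates, and we may take $\kappa=c\Delta x$. To see this, multiply $h=\sigma-\tau$ on each cell by a rescaled copy of a fixed nonnegative bump function. The result $u$ satisfies $(h,u)=c\|h\|^2$ and $\|u\|_{1/2}^2\le\|u\|_0\|u\|_1\le C\|h\|^2/\Delta x$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error analysis}

Throughout this section the beams have aperture $\varepsilon\le\varepsilon_0$, and $\sigma^\dagger\in\calK$ is a medium with
\[
\|F(\sigma^\dagger)-\psi\|_+\le\delta\,.
\]
We think of $\sigma^\dagger$ as the true medium. If the latter lies in $\calK_M$ but not in $\calK$, take its projection, and use~\eqref{eqn:lip} to include the approximation error in $\delta$. The constant $c_1\le1$ below is decreased finitely many times.

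The analysis of~\eqref{eqn:step2} has three parts:
\begin{itemize}
\item[1.] bound the fluctuation by the residual;
\item[2.] bound the second derivative of $F$, which is the source of nonconvexity;
\item[3.] show that the residual at a minimizer cannot destroy the decay given by Theorem~\ref{thm:angle}.
\end{itemize}

The first part is short. By~\eqref{eqn:derivatives} and~\eqref{eqn:pointwise}, $\|F_k'(\sigma)h\|_+\le C\|h\opL f_k\|\le C\sqrt\varepsilon\|h\|$. Hence
\begin{equation}\label{eqn:fluct}
\EE\|\nabla\calJ_\gamma(\sigma)-\alpha\sigma\|^2=N\sum_k\|F_k'(\sigma)^*\calR_k(\sigma)\|^2\le C\beta\|\calR(\sigma)\|_+^2\,.
\end{equation}
By Jensen's inequality the same bound holds for $\|\nabla\calJ(\sigma)-\alpha\sigma\|^2$. With~\eqref{eqn:lip} we get, for $h=\sigma-\tau$,
\begin{equation}\label{eqn:fluct2}
\EE\|\nabla\calJ_\gamma(\sigma)-\nabla\calJ(\tau)\|^2\le3\alpha^2\|h\|^2+C\beta\big(\wn h^2+\|\calR(\tau)\|_+^2\big)\,.
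\end{equation}

For the second part we use the estimate of Drury and Christ~\cite{Drury,Christ}: for all $a\in L^2(\RR^3)$,
\begin{equation}\label{eqn:L4}
\int_\Sp\int_{v^\perp}|Xa|^4\rd z\rd v\le C\|a\|_{L^2}^4\,.
\end{equation}
It implies the same estimate for $a\in L^2(\Omega)$ when $d=2$. Apply it to $a(x_1,x_2)1_{\{|x_3|\le R\}}$, with $R=1+\sup_\Omega|x|$. Keep only the lines of slope at most $1$ in absolute value that have $|x_3|\le1$ where they are closest to the vertical axis. Along these lines the transform is comparable to the planar one.

\begin{lemma}\label{lem:second}
For $\sigma\in\calK_M$ and $h\in L^\infty(\Omega)$ we have $\|F''(\sigma)[h,h]\|_+\le C\|h\|^2$. For every $w\in Y$ and $\mu>0$ there is $C_{w,\mu}$, independent of $\sigma$ and $h$, such that
\begin{equation}\label{eqn:second}
|(F''(\sigma)[h,h],w)_+|\le\mu\|h\|^2+C_{w,\mu}\wn h^2\,.
\end{equation}
\end{lemma}

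\begin{proof}
Put $a=|h|+\sigma\av{S_\sigma|h|}$, so that $\|a\|\le C\|h\|$. Positivity of $S_\sigma$, \eqref{eqn:pointwise} and~\eqref{eqn:integral} give $|\dot f|\le CS_\sigma|h|=CT_\sigma a\le CDa$. Thus $|h\opL\dot f|\le C(aDa+a\av{Da})$. By positivity again and Lemma~\ref{lem:transport},
\[
\|F''(\sigma)[h,h]\|_+\le C[aDa]+C\wn{a\av{Da}}\,.
\]
We have $D(aDa)=\frac12(Da)^2\le\frac12(Xa)^2=X(aDa)$, so $[aDa]\le C\|a\|^2$ by~\eqref{eqn:L4}. Next, $\av{Da}$ is a multiple of $|x|^{1-d}*a$. For $d\le3$ the Hardy--Littlewood--Sobolev inequality bounds it in $L^6(\Omega)$ by $C\|a\|$. Since $H^{1/2}(\RR^d)\subset L^3$, duality gives $\wn{a\av{Da}}\le C\|a\av{Da}\|_{L^{3/2}}\le C\|a\|^2$. This proves the first claim.

If $w$ is bounded, so is the solution $g$ of~\eqref{eqn:dual}. By~\eqref{eqn:angle},
\[
|(F''(\sigma)[h,h],w)_+|=2\Big|\int_\Omega h\av{g\cdot\opL\dot f}\rd x\Big|\le C\|g\|_{L^\infty}\|h\|\wn h\,,
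\]
and~\eqref{eqn:second} follows from Young's inequality. A general $w$ is the sum of a bounded function and an arbitrarily small element of $Y$. The first claim handles the latter.
\end{proof}

For the third part we assume that, for some $W<\infty$,
\begin{equation}\label{eqn:source}
|(\sigma^\dagger,h)|\le W\wn h\qquad\text{for all }h\in\operatorname{span}(\calK-\calK)\,.
\end{equation}
This holds with $W=\|\sigma^\dagger\|_{H^{1/2}(\Omega)}$ if $\sigma^\dagger\in H^{1/2}(\Omega)$. It is automatic if $\calK$ is finite dimensional. In contrast with the classical source condition~\cite{EKN,ES}, the size of $W$ is not restricted.

Note that $\calJ$ has a minimizer. Indeed, $\calK$ is weakly compact, and $F$ is weakly continuous on it by~\eqref{eqn:lip} and the compact embedding of $L^2(\Omega)$ in $H^{-1/2}$.

\begin{lemma}\label{lem:decay}
Assume~\eqref{eqn:source}. There is $\alpha_0\in(0,1]$, which may depend on $\sigma^\dagger$, $\calK$, $\omega$ and the beams but not on $\psi$, with the following property. Let $0<\alpha\le\alpha_0$ and $\delta\le c_1\alpha$, and let $\sigma^\ast$ minimize $\calJ$ over $\calK$. Then $\|\calR(\sigma^\ast)\|_+\le C(1+W)\alpha$. Moreover, for all $\sigma,\tau\in\calK$ and $h=\sigma-\tau$,
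\begin{equation}\label{eqn:decay}
(\nabla\calJ(\sigma)-\nabla\calJ(\tau),h)\ge\frac{c_0}2\wn h^2+\Big(\frac78\alpha-C\|\tau-\sigma^\ast\|\Big)\|h\|^2\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $A=F'(\sigma^\dagger)$. By~\eqref{eqn:angle}, \eqref{eqn:source} and the Riesz theorem, there is $w\in Y$ with $\|w\|_+\le CW$ such that $(\sigma^\dagger,h)=-(w,Ah)_+$ on $\operatorname{span}(\calK-\calK)$. Let $\mathcal C$ be the closure of the convex cone $\{tA(\tau-\sigma^\dagger):t\ge0,\ \tau\in\calK\}$, and let $p$ be the projection of $w$ onto $\mathcal C$. Then $\|p\|_+$ and $\|p-w\|_+$ are at most $\|w\|_+$, and
\begin{equation}\label{eqn:cone}
(p-w,p)_+=0\,,\qquad(p-w,z)_+\ge0\quad\text{for }z\in\mathcal C\,.
\end{equation}
We first show that, as $\alpha\to0$,
\begin{equation}\label{eqn:residual}
\|\calR(\sigma^\ast)-\alpha p\|_+\le2\delta+o(\alpha)\,,
\end{equation}
uniformly over data with $\delta\le\alpha$. The constants in $O(\cdot)$ below do not depend on $\alpha$ or on the data.

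For $\sigma\in\calK$ write $e=\sigma-\sigma^\dagger$ and $\calR(\sigma)=\calR(\sigma^\dagger)+Ae+Z$, where
\[
Z=\int_0^1(1-t)F''(\sigma^\dagger+te)[e,e]\rd t\,.
\]
Expanding the squares shows that $2\calJ(\sigma)$ differs by a constant from
\[
\Phi(\sigma)=\|\calR(\sigma)-\alpha p\|_+^2+2\alpha(p-w,Ae)_++2\alpha(p,Z)_++\alpha\|e\|^2\,.
\]
The second term is nonnegative by~\eqref{eqn:cone}. By~\eqref{eqn:second}, the sum of the last two is at least $-\alpha C_{p,1}\wn e^2$. By~\eqref{eqn:lip}, $\sqrt{c_0}\wn e\le\|\calR(\sigma)-\alpha p\|_++\alpha(1+\|p\|_+)$. So for small $\alpha$,
\[
\Phi(\sigma^\ast)\ge\tfrac12\|\calR(\sigma^\ast)-\alpha p\|_+^2-O(\alpha^3)\,.
\]
Given $\mu>0$, choose $h_\mu=t(\tau-\sigma^\dagger)$, with $t\ge0$ and $\tau\in\calK$, such that $\|Ah_\mu-p\|_+\le\mu$. For $\alpha t\le1$ the point $\sigma^\dagger+\alpha h_\mu$ belongs to $\calK$, and $\|Z\|_+=O(\alpha^2)$ there. By~\eqref{eqn:cone},
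\[
\Phi(\sigma^\ast)\le\Phi(\sigma^\dagger+\alpha h_\mu)\le(\delta+\mu\alpha)^2+2\mu\|w\|_+\alpha^2+O(\alpha^3)\,.
\]
Since $\mu$ is arbitrary, \eqref{eqn:residual} follows, and with it the bound on $\calR(\sigma^\ast)$.

Now let $\sigma,\tau\in\calK$ and $h=\sigma-\tau$. The left side of~\eqref{eqn:decay} equals
\[
(F'(\sigma)h,F(\sigma)-F(\tau))_++\alpha\|h\|^2+\int_0^1(F''(\tau+th)[h,h],\calR(\tau))_+\rd t\,.
\]
The first term is at least $c_0\wn h^2$ by~\eqref{eqn:secant}. In the integral, write
\[
\calR(\tau)=\alpha p+(\calR(\sigma^\ast)-\alpha p)+(F(\tau)-F(\sigma^\ast))\,.
\]
By Lemma~\ref{lem:second}, \eqref{eqn:residual} and~\eqref{eqn:lip}, the absolute value of the integral is at most
\[
\alpha C_{p,1/16}\wn h^2+\Big(\frac\alpha{16}+C\delta+o(\alpha)+C\|\tau-\sigma^\ast\|\Big)\|h\|^2\,.
\]
Choose $c_1$ so that $C\delta\le\alpha/32$. Then choose $\alpha_0$ so that the $o(\alpha)$ term is at most $\alpha/32$ and $\alpha C_{p,1/16}\le c_0/2$.
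\end{proof}

The next two theorems give the decay of the error and the size of its covariance. Both concern the iteration~\eqref{eqn:SGD} for the nonlinear cost~\eqref{eqn:cost}. We abbreviate $V=\beta(1+W)^2$.

\begin{theorem}\label{thm:mean}
Assume~\eqref{eqn:source}, and let $0<\alpha\le\alpha_0$, $\delta\le c_1\alpha$ and $0<\eta\le c_1/\beta$. Then $\calJ$ has exactly one stationary point $\sigma^\ast$ in $\calK$, its global minimizer. For every $\sigma_0\in\calK$, the error $e_n=\sigma_n-\sigma^\ast$ satisfies the following.
\begin{itemize}
\item[1.] With the constant learning rate $\eta$,
\begin{equation}\label{eqn:main}
\|\EE e_n\|^2\le\EE\|e_n\|^2\le\Big(1-\frac32\eta\alpha\Big)^n\|e_0\|^2+CV\alpha\eta\,.
\end{equation}
\item[2.] With the learning rate $\eta_n=\eta/(1+\eta\alpha n)$ used in the experiments of~\cite{CLL},
\[
\EE\|e_n\|^2\le\frac{\|e_0\|^2+CV\alpha\eta}{1+\eta\alpha n}\,.
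\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\sigma^\ast$ be a minimizer. If $\sigma$ is stationary, then $(\nabla\calJ(\sigma)-\nabla\calJ(\sigma^\ast),\sigma-\sigma^\ast)\le0$. So $\sigma=\sigma^\ast$, by~\eqref{eqn:decay} with $\tau=\sigma^\ast$.

Insert~\eqref{eqn:decay} and~\eqref{eqn:fluct2} into~\eqref{eqn:step2}. For small $c_1$ we have $C\beta\eta\le c_0$ and $3\eta\alpha\le1/4$. The terms with $\wn h^2$ then have a nonpositive sum, and
\begin{equation}\label{eqn:contract}
\EE\|\sigma^+-\tau^+\|^2\le\Big(1-\frac32\eta\alpha+C\eta\|\tau-\sigma^\ast\|\Big)\|\sigma-\tau\|^2+C\beta\eta^2\|\calR(\tau)\|_+^2\,.
\end{equation}
Take $\tau=\tau^+=\sigma^\ast$, condition on $\sigma_n$, and put $a_n=\EE\|e_n\|^2$. By Lemma~\ref{lem:decay}, whenever $\eta_n\le\eta$,
\[
a_{n+1}\le\Big(1-\frac32\eta_n\alpha\Big)a_n+CV\alpha^2\eta_n^2\,.
\]
Item 1 follows by summing a geometric series. For item 2 let $b=\max(a_0/\eta,2CV\alpha)$. If $a_n\le b\eta_n$, then
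\[
a_{n+1}\le b\eta_n(1-\eta_n\alpha)\le\frac{b\eta_n}{1+\eta_n\alpha}=b\eta_{n+1}\,.
\]
Hence $a_n\le b\eta_n$ for all $n$.
\end{proof}

Estimate~\eqref{eqn:main} bounds the covariance by $CV\alpha\eta$ once the initial error has decayed. A bound of order $\eta$ also holds before that, with a worse dependence on $\alpha$.

\begin{theorem}\label{thm:cov}
Under the assumptions of Theorem~\ref{thm:mean}, with the constant learning rate $\eta$,
\[
\tr\Cov[e_n,e_n]=\EE\|e_n-\EE e_n\|^2\le e^{C/\alpha}V\eta\qquad\text{for all }n\,.
\]
\end{theorem}

\begin{proof}
The left side never exceeds $M^2|\Omega|$. So we may assume $V\eta\le c\alpha$ for a small constant $c$. We compare $\sigma_n$ with the deterministic sequence $\tau_0=\sigma_0$, $\tau_{n+1}=P(\tau_n-\eta\nabla\calJ(\tau_n))$. By Jensen's inequality, \eqref{eqn:fluct2} remains true with $\nabla\calJ$ in place of $\nabla\calJ_\gamma$. The proof of~\eqref{eqn:main} therefore applies to $\tau_n$, and
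\[
\|\tau_n-\sigma^\ast\|\le C(1-\eta\alpha)^{n/2}+C\sqrt{V\alpha\eta}\,.
\]
Also $\|\calR(\tau_n)\|_+\le C$ by~\eqref{eqn:lip}. Let $b_n=\EE\|\sigma_n-\tau_n\|^2$. For small $c$, \eqref{eqn:contract} gives
\[
b_{n+1}\le\big(1-\eta\alpha+C\eta(1-\eta\alpha)^{n/2}\big)b_n+C\beta\eta^2\,,\qquad b_0=0\,.
\]
Since $\sum_n\eta(1-\eta\alpha)^{n/2}\le2/\alpha$, any product of $j$ consecutive factors is at most $e^{C/\alpha}e^{-j\eta\alpha}$. Thus $b_n\le Ce^{C/\alpha}\beta\eta/\alpha$. As $\tau_n$ is deterministic, $\EE\|e_n-\EE e_n\|^2\le b_n$.
\end{proof}

Our last theorem measures the distance to the true medium. It needs neither~\eqref{eqn:source} nor a relation between $\alpha$ and $\delta$. Define
\[
\calE(\alpha)=\inf_{u\in H^{1/2}(\RR^d)}\big(\|\sigma^\dagger-u\|^2+\alpha\|u\|_{1/2}^2\big)\,.
\]
By density, $\calE(\alpha)\to0$ as $\alpha\to0$. If $\sigma^\dagger\in H^s(\Omega)$ with $0<s\le1/2$, then $\calE(\alpha)\le\alpha^{2s}\|\sigma^\dagger\|_{H^s(\Omega)}^2$. For this bound, let $u$ be the part of an extension of $\sigma^\dagger$ with frequencies $(1+|\zeta|^2)^{1/2}\le1/\alpha$.

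\begin{theorem}\label{thm:truth}
Let $0\le\alpha\le1$ and $0<\eta\le c_1/\beta$. Suppose $\lambda=\alpha+c_0\kappa/2>0$, with $\kappa$ as in~\eqref{eqn:kappa}. With the constant learning rate $\eta$, for all $\sigma^\dagger,\sigma_0\in\calK$,
\begin{equation}\label{eqn:truth}
\EE\|\sigma_n-\sigma^\dagger\|^2\le(1-\eta\lambda)^n\|\sigma_0-\sigma^\dagger\|^2+C\,\frac{\delta^2+\alpha\calE(\alpha)}\lambda\,.
\end{equation}
If $\delta=0$ and step $n$ uses the parameter $\alpha_n=1/(1+\eta n)$, then $\EE\|\sigma_n-\sigma^\dagger\|^2\to0$.
\end{theorem}

\begin{proof}
Let $\sigma\in\calK$, $e=\sigma-\sigma^\dagger$ and $u\in H^{1/2}(\RR^d)$. By Theorem~\ref{thm:angle},
\[
(\nabla\calJ(\sigma),e)\ge c_0\wn e^2+\alpha\|e\|^2-\big(C\delta+\alpha\|u\|_{1/2}\big)\wn e-\alpha\|\sigma^\dagger-u\|\|e\|\,.
\]
Apply Young's inequality and optimize in $u$:
\[
(\nabla\calJ(\sigma),e)\ge\frac{c_0}2\wn e^2+\frac34\alpha\|e\|^2-C\big(\delta^2+\alpha\calE(\alpha)\big)\,.
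\]
Since $\alpha\|\sigma^\dagger\|^2\le2\calE(\alpha)$, \eqref{eqn:fluct} and~\eqref{eqn:lip} give
\[
\EE\|\nabla\calJ_\gamma(\sigma)\|^2\le C\beta\big(\wn e^2+\delta^2\big)+3\alpha^2\|e\|^2+6\alpha\calE(\alpha)\,.
\]
Insert both bounds into~\eqref{eqn:step1} with $\tau=\sigma^\dagger$. Take $c_1$ so small that $C\beta\eta\le c_0/2$, $3\eta\alpha\le1/2$ and $\eta\lambda\le1$. With~\eqref{eqn:kappa} we obtain
\[
\EE\|\sigma^+-\sigma^\dagger\|^2\le(1-\eta\lambda)\|e\|^2+C\eta\big(\delta^2+\alpha\calE(\alpha)\big)\,.
\]
Iteration gives~\eqref{eqn:truth}. In the last statement, $a_n=\EE\|\sigma_n-\sigma^\dagger\|^2$ satisfies $a_{n+1}\le(1-\eta\alpha_n)a_n+C\eta\alpha_n\calE(\alpha_n)$. Since $\sum_n\alpha_n=\infty$, this implies $\limsup a_n\le C\limsup\calE(\alpha_n)=0$.
\end{proof}

We close with three consequences of~\eqref{eqn:truth}. First, take $\calK=\calK_M$. The mean square error tends to zero whenever $\alpha\to0$, $\delta^2/\alpha\to0$ and $n\eta\alpha\to\infty$. This holds for every measurable medium with values in $[0,M]$ and every initial guess.

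Second, let $\sigma^\dagger$ lie in a bounded subset of $H^s(\Omega)$, with $0<s\le1/2$, and let $0<\delta<1$. The choice $\alpha=\delta^{2/(2s+1)}$ gives
\[
\big(\EE\|\sigma_n-\sigma^\dagger\|^2\big)^{1/2}=O\big(\delta^{2s/(2s+1)}\big)\qquad\text{for all }n\ge\frac{2\log(1/\delta)}{\eta\alpha}\,.
\]
No method has a better order on all such sets. Take a nonzero $\chi\in C_c^\infty(\Omega)$, a small constant $c$, and $t=\delta^{-2/(2s+1)}$. The media $M/2\pm ct^{-s}\chi(x)\cos(tx_1)$ are bounded in $H^s(\Omega)$, and by~\eqref{eqn:lip} their data differ by at most $\delta$. Their distance in $L^2$ is of order $\delta^{2s/(2s+1)}$.

Third, on the grid of Section~\ref{sec:discrete} one may take $\alpha=0$. Then
\[
\EE\|\sigma_n-\sigma^\dagger\|^2\le(1-c\eta\Delta x)^n\|\sigma_0-\sigma^\dagger\|^2+C\delta^2/\Delta x\,.
\]
With exact data the fluctuation disappears, and the nonlinear iteration converges exponentially to $\sigma^\dagger$ at a constant learning rate.

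\end{document}
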